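# Joint Diagonalization Is a Semidefinite Program Above the Riesz Energy: How Many Samples Do the Classical ICA Estimators Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples do the standard source-separation estimators need, and can they be computed? We study least-squares joint diagonalization and maximum likelihood for $d$ Gaussian sources whose unknown variances differ across $K$ environments. Both estimators solve nonconvex problems, and their classical error theory keeps $d$ fixed. Let $E_{\max}$ be the largest Riesz energy of the variance signatures, and spread $n\gtrsim KE_{\max}\log n$ samples evenly over the environments. We prove that, with high probability, both criteria have unique global minimisers. The first is the solution of a semidefinite program, and both are computable in polynomial time. Their classical error formulas hold with relative error $O(\sqrt{KE_{\max}\log n/n})$, so maximum likelihood attains the Cramér–Rao variance in high dimension. For fixed $K$ the sample size is optimal up to the logarithm, for every configuration of signatures. With four environments and well-spread signatures it is $d\log d$.

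## 1 Introduction

Independent Gaussian sources can be recovered from a mixture $x=As$ when their variances change between environments. Two estimators are standard. Least-squares joint diagonalization (LS) whitens the data and rotates the sample covariances towards diagonal form (Cardoso & Souloumiac, 1996). Maximum likelihood (ML) minimises a log-determinant criterion (Pham & Cardoso, 2001). In practice both are computed by local search.

Bi et al. (2026) identified the statistical cost of the problem. If $S_{ij}$ is the Fisher information for rotating source $j$ towards source $i$, the cost of source $j$ is its Riesz energy $E_j=\sum_{i\ne j}S_{ij}^{-1}$. They proved a risk lower bound of order $E_j/(n+E_j)$ and matched it with a quadratic pencil when $n\gtrsim K(d+\log n)/\min_{i\neq j}S_{ij}$. With four environments and well-spread signatures, this takes $d^{5/3}$ samples although the energy is of order $d$. Their simulations suggested that ordinary joint diagonalization does better, and they conjectured that Jacobi sweeps need only $d\,\mathrm{polylog}(d)$ samples.

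**This paper.** We analyse the global minimisers of LS and ML down to the energy scale. Perturbation bounds based on the smallest gap do not reach it. With $K=4$ and $n=d\,\mathrm{polylog}(d)$, the noise has operator norm $1/\mathrm{polylog}(d)$, while the gaps have size $d^{-1/3}$. We attach to each stationary point an explicit $Kd\times Kd$ matrix $\Omega$, whose block row $j$ has squared length about $KE_j/n$. Its norm controls both global optimality and sensitivity to the data.

**Contributions.**

1. **A certificate (Section 3.1).** An LS stationary point with $\|\Omega\|<1/2$ is the global minimiser and solves a semidefinite program. The same construction certifies ML (Theorem 1).
2. **Tightness at the Riesz energy (Section 3.2).** Once $n\gtrsim KE_{\max}\log n$, both minimisers are certified and can be computed in polynomial time (Theorem 2).
3. **The classical error law (Section 4).** In the same regime the fixed-dimensional variances remain valid, entry by entry (Theorem 3). This gives the conjectured sample size for the minimiser of the criterion that Jacobi sweeps descend (Corollary 1). We do not prove that sweeps started at the identity reach that minimiser.

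**Table 1.** Sample sizes for the Riesz rate, with equal environment sizes. Signatures are well spread for fixed $K$ and have constant separation for $K\asymp\log d$.

| | $K=2$ | $K=3$ | fixed $K\ge4$ | $K\asymp\log d$ | side information |
|---|---|---|---|---|---|
| necessary (Bi et al.) | $d^2$ | $d\log d$ | $d$ | $d$ | signatures allowed |
| quadratic pencil (Bi et al.) | $d^3$ | $d^2$ | $d^{\frac{K+1}{K-1}}$ | $d\log d$ | signatures or a gap bound |
| LS and ML (here) | $d^2\log d$ | $d\log^2d$ | $d\log d$ | $d\log^2d$ | none |

**Relation to prior work.** The variance formulas are known at fixed $d$ (Flury, 1986; Cardoso, 1994; Pham & Cardoso, 2001). Jacobi variants converge to stationary points (Li et al., 2017), and experiments suggest that Jacobi finds global optima (Kuleshov et al., 2015). He & Kressner (2022) bound the residual of a randomised method and note the absence of global guarantees for the optimisation methods.

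Cifuentes et al. (2017) show that semidefinite relaxations of nearest-point problems are tight near regular points of a quadratic variety. Gilman et al. (2022) prove tightness, in an unquantified neighbourhood, for a problem that includes joint diagonalization with prescribed diagonals. The closest high-dimensional analogue is phase synchronisation (Bandeira et al., 2017; Zhong & Boumal, 2018). The symmetric-block constraint in our program also occurs in quantum estimation (Conlon et al., 2021).

The proofs borrow three ideas. The matrix $\Omega$ is a discrete stream function, in the spirit of Rivière (2007). The continuity method follows Uhlenbeck (1982) and random-matrix local laws (Erdős et al., 2009). Concentration of a truncated remainder was used for a single covariance by Koltchinskii & Lounici (2016).

## 2 Setting and estimators

**Model.** Let $d,K\ge2$. Environment $k$ supplies $n_k=\pi_kn$ independent samples from $N(0,A\Lambda_kA^\top)$, with $A$ invertible and $\Lambda_k=\operatorname{diag}(p_1(k),\dots,p_d(k))$. Its uncentred sample covariance is $\hat\Sigma_k$, and $\hat C=\sum_k\pi_k\hat\Sigma_k$.

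We give $\mathbb R^K$ the inner product $\langle x,y\rangle=\sum_k\pi_kx_ky_k$ and the norm $|x|$. Products and quotients of vectors are coordinatewise. For matrices, $\|\cdot\|$ is the operator norm, and $\operatorname{off}$ deletes the diagonal.

**Signatures.** The signatures $p_j\in[1/B,B]^K$ are distinct, unknown, and scaled so that $\langle\mathbf 1,p_j\rangle=1$. Put $S_{ij}=\langle(p_i-p_j)^2,1/(p_ip_j)\rangle$. Let $\bar E$ and $E_{\max}$ be the mean and maximum of the $E_j$. Our small parameter is
$$\gamma=\Big(\frac{KE_{\max}}n+\frac d{\min_kn_k}\Big)\log n .$$
Constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $B$ unless stated otherwise. Since $E_{\max}\ge cd$, equal sizes give $\gamma\asymp KE_{\max}\log n/n$.

**Estimators.** The columns of an invertible matrix $V$ are candidate unmixing directions. Split $V^\top\hat\Sigma_kV=G_k+W_k$ into diagonal and off-diagonal parts. Collect the entries into $g_a=((G_k)_{aa})_k$ and $w_{ab}=((W_k)_{ab})_k$, so that $w_{aa}=0$.

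- LS minimises $f(V)=\sum_{a,b}|w_{ab}|^2$ subject to $V^\top\hat CV=I$.
- ML minimises $\ell(V)=\sum_a\langle\mathbf 1,\log g_a\rangle-2\log|\det V|$ subject to $\langle\mathbf 1,g_a\rangle=1$.

Stationary points satisfy $\langle\mathbf 1,g_a\rangle=1$ and
$$\text{LS: }\ w_{ab}\perp\mathbf 1,\ g_a-g_b;\qquad\qquad\text{ML: }\ w_{ab}\perp1/g_a,\ 1/g_b.\tag{1}$$
Uniqueness is meant up to the order and signs of the columns.

**Loss.** For an estimate $\hat V$, let $\hat\Gamma=A^\top\hat V$, with the order and signs chosen to minimise $\|\hat\Gamma-I\|$. The loss for source $j$ is $\rho_j=1-\hat\Gamma_{jj}^2/\sum_i\hat\Gamma_{ij}^2$.

## 3 Global optimality

### 3.1 A certificate for every $n$ and $d$

LS seeks the commuting tuple nearest to the whitened matrices $\tilde\Sigma_k=\hat C^{-1/2}\hat\Sigma_k\hat C^{-1/2}$. Two symmetric matrices commute exactly when their product is symmetric. This suggests a relaxation over matrices $\mathcal X$ with $d\times d$ blocks $\mathcal X_{kl}$, $0\le k,l\le K$:
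$$\min\ \sum_{k=1}^K\pi_k\operatorname{tr}\big(\mathcal X_{kk}-2\tilde\Sigma_k\mathcal X_{0k}+\tilde\Sigma_k^2\big)\quad\text{s.t.}\quad\mathcal X\succeq0,\ \ \mathcal X_{00}=I,\ \ \mathcal X_{kl}=(\mathcal X_{kl})^\top.\tag{SDP}$$

For $x,y\in\mathbb R^K$, let $x\wedge y$ be the map $z\mapsto x\langle y,z\rangle-y\langle x,z\rangle$. It is skew-adjoint, with norm at most $|x||y|$. At a stationary point with distinct $g_a$, put $\theta_a=g_a$ for LS and $\theta_a=-1/g_a$ for ML. Define
$$\iota_{ab}=\frac{\theta_a-\theta_b}{|\theta_a-\theta_b|^2},\qquad\iota_{aa}=0,\qquad\Omega_{ab}=\iota_{ab}\wedge w_{ab}.\tag{2}$$
Since $\Omega_{ba}=-\Omega_{ab}=\Omega_{ab}^*$, these blocks form a self-adjoint operator $\Omega$ on $(\mathbb R^K)^d$. For $R\in\mathrm O(d)$, the noiseless criterion with signatures $g$ is
$$f_g(R)=\sum_k\pi_k\|\operatorname{off}(R^\top G_kR)\|_F^2=\tfrac12\sum_{a,b,i}R_{ai}^2R_{bi}^2\,|g_a-g_b|^2.$$

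**Theorem 1 (Certificate).** *Let the $\hat\Sigma_k$ be any positive definite matrices, and let $V$ be a stationary point with distinct $g_a$.*

*(a) (LS.) Suppose $\beta=\|\Omega\|<1/2$. Then, for all $R\in\mathrm O(d)$,*
$$(1-2\beta)f_g(R)\le f(VR)-f(V)\le(1+2\beta)f_g(R),\tag{3}$$
*so $V$ is the unique minimiser. Put $U=\hat C^{1/2}V$, $P_0=I$ and $P_k=UG_kU^\top$. The unique solution of (SDP) is $\mathcal X_{kl}=P_kP_l$. A feasible point with cost within $\eta$ of the optimum satisfies $\sum_k\pi_k\|\mathcal X_{0k}-P_k\|_F^2\le\eta/(1-2\beta)$.*

*(b) (ML.) Suppose $g_a\in[1/(2B),2B]^K$ for all $a$, $\|\Omega\|\le c$ and $\max_k\|W_k\|\le c$. Then $V$ is the unique minimiser.*

### 3.2 Tightness at the Riesz energy

**Theorem 2 (Tightness).** *If $\gamma\le c$, there is an event $\mathcal G$ of probability at least $1-n^{-10}$ on which the following hold for both LS and ML.*

*(a) The minimiser $\hat V$ is unique and satisfies the hypotheses of Theorem 1, with $\|\Omega\|\le C\sqrt\gamma$. In particular (SDP) is tight.*

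*(b) We have $\|\hat\Gamma-I\|\le C\sqrt\gamma$ and $\|g_a-p_a\|_\infty\le C\sqrt\gamma$. For all $a\neq b$,*
$$|(g_a-g_b)-(p_a-p_b)|\le C\sqrt\gamma\,|p_a-p_b|.\tag{4}$$

*(c) A randomised algorithm that sees only the data computes $\hat C^{1/2}\hat V$ to accuracy $\eta$ in $\mathrm{poly}(n,\log(1/\eta))$ arithmetic operations. It fails with probability at most $n^{-5}$.*

For LS, (3) and (4) give
$$f(\hat VR)-f(\hat V)=\big(1+O(\sqrt\gamma)\big)f_p(R)\quad\text{for all }R\in\mathrm O(d).$$
Thus the whole empirical criterion, less its minimum, is close to a rotated copy of the population criterion.

The difficulty is that $\Omega$ depends on the estimator itself. Wherever $\Omega$ and a few related quantities are small, we show that they vary slowly with the data and therefore concentrate. Sign symmetry makes the mean of $\Omega$ vanish. Rotational symmetry shows that nearby signatures receive nearly the same bias, which gives (4). We then raise the noise continuously from zero (Appendices B and C).

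## 4 The classical error law

For $i\ne j$, let $\hat s_{ij}=((A^{-1}\hat\Sigma_kA^{-\top})_{ij})_k$ collect the sample covariances of the true sources $i$ and $j$. With $\delta=p_i-p_j$ and $\omega_{ij}=\langle p_i,1/p_j\rangle$, define
$$\lambda_{ij}^{\rm LS}=-\frac{\delta-\langle\delta,p_j\rangle\mathbf 1}{|\delta|^2},\qquad\lambda_{ij}^{\rm ML}=\frac{1/p_i-\omega_{ji}/p_j}{\omega_{ij}\omega_{ji}-1}.$$
The first-order error $L_{ij}=\langle\lambda_{ij},\hat s_{ij}\rangle$ has variance $v_{ij}/n$, where $v_{ij}=\langle\lambda_{ij}^2,p_ip_j\rangle\asymp S_{ij}^{-1}$. For LS this is the coefficient $v^{\rm w}_{ij}$ in the simulations of Bi et al. For ML it is the Cramér–Rao coefficient $\omega_{ji}/(\omega_{ij}\omega_{ji}-1)$.

**Theorem 3 (Error law, uniformly in $d$ and $K$).** *If $\gamma\le c$, both estimators satisfy, for all $i\ne j$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}(\hat\Gamma_{ij}-L_{ij})^2\big]\le C\gamma\,\frac{v_{ij}}n,\qquad\mathbb E\rho_j=\big(1+O(\sqrt\gamma)\big)\frac1n\sum_{i\ne j}v_{ij}.$$
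*Let $\hat v_{ij}$ be $v_{ij}$ with $g$ in place of $p$. On $\mathcal G$, $\hat v_{ij}/v_{ij}=1+O(\sqrt\gamma)$. Along any sequence of problems with fixed $B$ and $\gamma\to0$, $\sqrt{n/\hat v_{ij}}\,\hat\Gamma_{ij}$ converges in law to $N(0,1)$.*

Neither term of $\gamma$ can be dropped. Since $\rho_j\le1$, the risk formula fails for some $j$ when $n\le cE_{\max}$. If some $n_k<d$, the likelihood is unbounded.

**Corollary 1 (Minimax rate).** *If $\gamma\le c$, both estimators attain the minimax rate $\bar E/n$ for the loss $d^{-1}\sum_j\rho_j$. For equal sizes, fixed $K\ge4$ and well-spread signatures, this holds once $n\ge C'd\log d$, where $C'$ does not depend on $d$.*

*Proof.* Every estimator returning $d$ directions has worst-case risk at least $(c/d)\sum_jE_j/(n+E_j)$ (Bi et al., Theorem 1 and Appendix D). Theorem 3 matches this bound. For signatures that are well spread in their sense, $E_{\max}$ has order $d^2$, $d\log d$ and $d$ for $K=2$, $K=3$ and $K\ge4$ (their Theorem 4). ∎

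## 5 Discussion

**Practical takeaways.** A Jacobi run can be checked by one extreme-eigenvalue computation, and each product with $\Omega$ costs $O(Kd^2)$. On $\mathcal G$, a stationary point has $\|\Omega\|<1/2$ exactly when it is the global minimiser. The fitted signatures then give valid standard errors from the same sample.

**Limitations.** The probabilistic results assume independent Gaussian samples. The condition involves $E_{\max}$, so a single unresolved pair of sources violates it. We do not know whether $\log n$ can be removed. For constant separation and $K\asymp\log d$, the threshold of Bi et al. is smaller by that factor.

## Reader's guide

Appendix A is algebraic. Appendix B bounds derivatives at a solution that is assumed to be well behaved. Appendix C shows that such a solution exists with high probability, and Appendix D linearises it.

We use Gaussian concentration, the Gaussian Poincaré inequality, and two further results.

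**(P)** (Maurey–Pisier; Pisier, 1986, Theorem 2.2.) Let $Z,Z'$ be independent standard Gaussian vectors, and let $F$ be a Lipschitz map into a finite-dimensional normed space. For $m\ge1$,
$$\mathbb E\|F(Z)-\mathbb EF(Z)\|^m\le(\pi/2)^m\,\mathbb E\|DF(Z)[Z']\|^m.$$

**(T)** (Tropp, 2012, Theorem 1.5.) Let $Q$ be a $d_1\times d_2$ matrix with centred, jointly Gaussian entries, and suppose $\|\mathbb EQQ^\top\|,\|\mathbb EQ^\top Q\|\le\sigma^2$. Then $\mathbb P(\|Q\|\ge s)\le(d_1+d_2)e^{-s^2/(2\sigma^2)}$.

## A Proof of Theorem 1

Since $w_{ab}\perp\theta_a-\theta_b$, all $x,z\in\mathbb R^K$ satisfy
$$\langle\theta_a-\theta_b,\Omega_{ab}z\rangle=\langle w_{ab},z\rangle,\tag{5}$$
$$\langle\theta_a-x,\Omega_{ab}(\theta_b-x)\rangle=\langle w_{ab},\theta_b-x\rangle=\langle w_{ab},\theta_a-x\rangle.\tag{6}$$
Identity (6) follows from (5) by skew-adjointness.

**Part (a).** Change basis by $U$, so that $\tilde\Sigma_k=G_k+W_k$. Write a feasible point as $\mathcal X=\sum_\alpha\zeta^\alpha(\zeta^\alpha)^\top$. Split each $\zeta^\alpha$ into its block $0$, called $q\in\mathbb R^d$, and the rest, called $z=(z_a)\in(\mathbb R^K)^d$. We omit the index $\alpha$. The constraints say that:

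- $\sum_\alpha qq^\top=I$;
- $x_{ab}:=\sum_\alpha q_az_b$ equals $x_{ba}$;
- $\sum_\alpha z_a(k)z_b(l)$ is symmetric in $(k,l)$.

The last property gives $\sum_\alpha\langle z_a,\Omega_{ab}z_b\rangle=0$.

Put $y_a=q_ag_a-z_a$. The cost is
$$\sum_\alpha\sum_a\Big|y_a+\sum_bw_{ab}q_b\Big|^2=f(V)+\sum_\alpha\|y\|^2-2\sum_{a,b}\langle w_{ab},x_{ab}\rangle.$$
For $a\ne b$, the constraints and (5) give
$$\sum_\alpha\langle y_a,\Omega_{ab}y_b\rangle=-\langle g_a-g_b,\Omega_{ab}x_{ab}\rangle=-\langle w_{ab},x_{ab}\rangle.$$
Hence
$$\text{cost}(\mathcal X)=f(V)+\sum_\alpha\langle y,(I+2\Omega)y\rangle.\tag{7}$$
The minimum is attained exactly when every $y$ vanishes, that is, when $\mathcal X_{kl}=P_kP_l$. Also $G_k-\mathcal X_{0k}=\sum_\alpha q\,y(k)^\top$. Together with $\sum_\alpha qq^\top=I$, this gives $\sum_k\pi_k\|G_k-\mathcal X_{0k}\|_F^2\le\sum_\alpha\|y\|^2$, which proves the stability claim.

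For (3), let the $q^\alpha$ be the columns of $R$, and let $z_a^\alpha=q_a^\alpha x^\alpha$ with $x^\alpha\in\mathbb R^K$. This point is feasible. The minimum of its cost over the $x^\alpha$ is $f(VR)$, and the minimum of $\sum_\alpha\|y\|^2$ is $f_g(R)$. Now apply (7). Finally, $f_g$ vanishes only at signed permutations.

**Part (b).** Let $\operatorname{gm}(x)=\exp\langle\mathbf 1,\log x\rangle$. Its second derivative in direction $h$ is $-\operatorname{gm}(x)\min_s|h/x-s\mathbf 1|^2$. If $\langle\mathbf 1,x\rangle=1$ and $h\perp\mathbf 1$, then $|s|\le|h-sx|$, so $|h|\le(1+|x|)|h-sx|$. Thus $\operatorname{gm}$ is $c$-strongly concave on $\{\langle\mathbf 1,x\rangle=1\}\cap[1/(2B),2B]^K$.

For a unit vector $q\in\mathbb R^d$, put
$$\bar g=\sum_aq_a^2g_a,\qquad\bar w=\sum_{a,b}q_aq_bw_{ab},\qquad\mathcal V=\sum_aq_a^2|g_a-\bar g|^2.$$
Strong concavity gives $\operatorname{gm}(\bar g)\ge\sum_aq_a^2\operatorname{gm}(g_a)+c_1\mathcal V$, with $c_1>0$ depending only on $B$.

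Let $x=-1/\bar g$ and $y_a=q_a(\theta_a-x)$, so that $\|y\|^2\le C\mathcal V$. By (1) and (6), $\langle1/\bar g,\bar w\rangle=\langle y,\Omega y\rangle$. By (5), $\langle h,\bar w\rangle=2\sum_{a,b}\langle y_a,\Omega_{ab}q_bh\rangle$ for every $h$, so $|\bar w|\le2\|\Omega\|\|y\|$. Moreover $\|\bar w/\bar g\|_\infty\le2B\max_k\|W_k\|\le1/2$.

The inequality $\log(1+s)\ge s-s^2$ for $|s|\le1/2$ now gives, for small $\|\Omega\|$,
$$\operatorname{gm}(\bar g+\bar w)\ge\operatorname{gm}(\bar g)\big(1-C\|\Omega\|\mathcal V\big)\ge\sum_aq_a^2\operatorname{gm}(g_a)+\tfrac12c_1\mathcal V.$$
Apply this to each column of an invertible matrix $R$ with unit columns, and multiply. By Hadamard's inequality,
$$\prod_i\sum_aR_{ai}^2\operatorname{gm}(g_a)\ge(\det R)^2\prod_a\operatorname{gm}(g_a).$$
Therefore $\ell(VR)\ge\ell(V)$. Equality forces $\mathcal V=0$ for every column, so $R$ is a signed permutation. Since $\ell$ is invariant under column scaling, this covers every competitor. ∎

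## B Sensitivity of a good solution

Both estimators are equivariant, so take $A=I$. Put
$$r_{ab}=|p_a-p_b|,\qquad\mathcal E=\max_a\sum_{b\ne a}r_{ab}^{-2}.$$
Then $\mathcal E\asymp E_{\max}$, $\mathcal E^{-1/2}\le r_{ab}\le B$ and $d\le C\mathcal E$. Under $\gamma\le c$ we have $Kd\le n$ and $K\mathcal E\le n$, and $n$ exceeds any prescribed constant.

**Two interpolations.** Let $Z=(Z_k)_k$ consist of independent standard Gaussian $d\times n_k$ matrices. For $t\in[0,1]$ put
$$H_k=Z_kZ_k^\top/n_k-I,\qquad M_k=\Lambda_k^{1/2}(I+tH_k)\Lambda_k^{1/2}.$$
At $t=1$, $M_k=\hat\Sigma_k$. From now on $G_k+W_k=V^\top M_kV$. A tuple of matrices $N$ has entries $N_{ab}\in\mathbb R^K$ and norm $\|N\|_\pi^2=\sum_{a,b}|N_{ab}|^2$.

A second parameter $u\in[0,2]$ joins LS to ML:
$$\begin{aligned}u\le1:&\quad\theta_a=(1-u)g_a-u/g_a,&\tau_a&=\mathbf 1;\\u\ge1:&\quad\theta_a=-1/g_a,&\tau_a&=(2-u)\mathbf 1+(u-1)/g_a.\end{aligned}$$
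Consider the following $d^2$ equations for $V$:
$$\langle\mathbf 1,g_a\rangle=1,\qquad\langle\tau_a+\tau_b,w_{ab}\rangle=0,\qquad\langle\theta_a-\theta_b,w_{ab}\rangle=0\quad(a<b).\tag{8}$$
They reduce to (1) at $u=0$ and $u=2$. Since $\tau_a-\tau_b$ is a multiple of $\theta_a-\theta_b$, a solution has $w_{ab}\perp\tau_a,\tau_b$. Define $\Omega$ by (2). Identities (5) and (6) still hold.

**Good solutions.** Let $\Phi$ be the block-diagonal matrix with the following blocks, over all $a\ne b$ and all $k$:
$$\Omega,\quad\sqrt{\mathcal E}\,w_{ab},\quad\sqrt{\mathcal E}\,r_{ab}V_{ab},\quad\operatorname{off}V,\quad tH_k,\quad D_{ab}=\frac{(g_a-g_b)-(p_a-p_b)}{r_{ab}}.\tag{9}$$
Vectors are treated as columns, and $\mathbb R^K$ is given an orthonormal basis. Let $\varepsilon$ be the largest norm among blocks of the first five types.

A solution of (8) is *good* if its diagonal is positive and $\|\Phi\|<\varepsilon_0$. Here $\varepsilon_0$ is a small constant depending only on $B$.

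At a good solution, $\sum_k\pi_kM_k=I+O(\varepsilon)$, so the first equation of (8) forces $V_{aa}=1+O(\varepsilon)$. Hence
$$\|V-I\|,\quad\|W_k\|,\quad\|g_a-p_a\|_\infty\ \le\ C\varepsilon.\tag{10}$$
Also $\theta_a-\theta_b=\nu\,(g_a-g_b)$, where $\nu=1-u'+u'/(g_ag_b)$ and $u'=\min(u,1)$. The entries of $\nu$ lie in $[c,C]$, so $|\theta_a-\theta_b|\asymp r_{ab}$.

Dots denote derivatives. Write $\dot V=VX$ and $X=Y+\Xi$, with $Y$ symmetric and $\Xi$ antisymmetric. Put
$$\xi_b^2=\sum_ir_{ib}^2\Xi_{ib}^2,\qquad\|X\|_*^2=\|Y\|_F^2+\sum_b\xi_b^2.$$

**Lemma 1 (Linear response).** *At a good solution, the Jacobian of (8) in $V$ has an inverse of norm at most $C\mathcal E$. The response to any symmetric perturbation $\dot M$ satisfies, for $a\ne b$:*

*(i)* $\|X\|_*+\|\dot g\|\le C\|\dot M\|_\pi$;

*(ii)* $|\dot w_{ab}-\dot M_{ab}-g_aX_{ab}-g_bX_{ba}|\le C\varepsilon\|\dot M\|_\pi$;

*(iii)* $r_{ab}|\dot V_{ab}-X_{ab}|\le C\varepsilon\|\dot M\|_\pi$;

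*(iv)* $r_{ab}|X_{ab}-\langle\lambda_{ab},\dot M_{ab}\rangle|\le C\|\Phi\|\|\dot M\|_\pi$ *for* $u\in\{0,2\}$.

*Proof.* Take $X$ and $\dot M$ arbitrary at first. Let $N=V^\top\dot MV$, so that $\|N-\dot M\|_\pi\le C\varepsilon\|\dot M\|_\pi$. Then
$$\dot G+\dot W=N+(GX+X^\top G)+(WY+YW)+W\Xi+(W\Xi)^\top.\tag{11}$$

*Step 1: the terms containing $W$.* By (10), $\|WY+YW\|_\pi\le C\varepsilon\|X\|_*$. By Cauchy–Schwarz,
$$|(W\Xi)_{ab}|\le\varepsilon\mathcal E^{-1/2}\sum_i|\Xi_{ib}|\le\varepsilon\xi_b.\tag{12}$$
The case $a=b$ gives $\|\dot g\|\le C(\|N\|_\pi+\|X\|_*)$.

Only two components of $(W\Xi)_{ab}$ enter (8), and both obey stronger bounds. Identity (6) with $x=\theta_b$ gives
$$\langle\theta_a-\theta_b,(W\Xi)_{ab}\rangle=\langle\theta_a-\theta_b,(\Omega y)_a\rangle,\qquad y_i=\Xi_{ib}(\theta_i-\theta_b).$$
Since $w_{ai}\perp\tau_a,\tau_i$,
$$\langle\tau_a+\tau_b,(W\Xi)_{ab}\rangle=\sum_i\langle w_{ai},\Xi_{ib}(\tau_b-\tau_i)\rangle.$$
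Use $\|\Omega\|\le\varepsilon$ in the first identity and $\|W_k\|\le C\varepsilon$ in the second. This yields
$$\sum_{a\ne b}\Big[r_{ab}^{-2}\langle\theta_a-\theta_b,(W\Xi)_{ab}\rangle^2+\langle\tau_a+\tau_b,(W\Xi)_{ab}\rangle^2\Big]\le C\varepsilon^2\xi_b^2$$
for each fixed $b$. The transposed term is handled by exchanging $a$ and $b$.

Differentiating (8) also produces $\langle\dot\tau_a+\dot\tau_b,w_{ab}\rangle$ and $r_{ab}^{-1}\langle\dot\theta_a-\dot\theta_b,w_{ab}\rangle$. Each is at most $C\varepsilon(|\dot g_a|+|\dot g_b|)/(\sqrt{\mathcal E}\,r_{ab})$ in absolute value. Their squares therefore sum to at most $C\varepsilon^2\|\dot g\|^2$.

*Step 2: decoupling.* Divide the third equation of (8) by $r_{ab}$. Put $s=g_a+g_b$, $h=(g_a-g_b)/r_{ab}$ and $\tau=\tau_a+\tau_b$. Up to an error of total Euclidean norm $C\varepsilon(\|N\|_\pi+\|X\|_*)$, the derivatives of the equations are
$$2Y_{aa}+\langle\mathbf 1,N_{aa}\rangle,\qquad\begin{pmatrix}\langle\tau,s\rangle&\langle\tau,h\rangle\\\langle\nu h,s\rangle&\langle\nu h,h\rangle\end{pmatrix}\begin{pmatrix}Y_{ab}\\r_{ab}\Xi_{ab}\end{pmatrix}+\begin{pmatrix}\langle\tau,N_{ab}\rangle\\\langle\nu h,N_{ab}\rangle\end{pmatrix}.\tag{13}$$
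The $2\times2$ matrix has bounded entries. Its determinant is at least $c$, because $\langle\mathbf 1,s\rangle=2$, $h\perp\mathbf 1$ and $|h|\asymp1$:

- For $u\le1$, the first row is $(4,0)$.
- For $u=2$, $\tau=\nu s$. The matrix is then a weighted Gram matrix of $s$ and $h$, and $|\alpha s+\alpha'h|\ge c(|\alpha|+|\alpha'|)$.
- For $1\le u\le2$, the determinant is affine in $u$ at fixed $g$.

For small $\varepsilon_0$ the error can therefore be absorbed. This proves (i). It also proves the Jacobian bound, since $\|X\|_F\le C\sqrt{\mathcal E}\|X\|_*$ and $r_{ab}^{-1}\le\sqrt{\mathcal E}$.

*Step 3: single entries.* Part (ii) follows from (11) and (12). For (iii), write
$$\dot V_{ab}-X_{ab}=((V-I)Y)_{ab}+(V_{aa}-1)\Xi_{ab}+\sum_{i\ne a,b}V_{ai}\Xi_{ib}.$$
Bound the first two terms by (10). For the last, the triangle inequality gives
$$r_{ab}|V_{ai}|/r_{ib}\le\varepsilon\mathcal E^{-1/2}(r_{ai}^{-1}+r_{ib}^{-1}).$$
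So $r_{ab}$ times the last term is at most $2\varepsilon\xi_b$ in absolute value.

For (iv), replacing $g$ by $p$ changes the coefficients of (13) by $O(\|\Phi\|)$. The resulting system asks that $N_{ab}+p_aX_{ab}+p_bX_{ba}$ be orthogonal to $\mathbf 1$ and $p_a-p_b$ when $u=0$, or to $1/p_a$ and $1/p_b$ when $u=2$. Its solution has $X_{ab}=\langle\lambda_{ab},N_{ab}\rangle$. ∎

**Lemma 2 (Variance of the response).** *At a good solution, differentiate with respect to $Z$ in an independent standard Gaussian direction $Z'$. With $\mathbb E'$ the expectation over $Z'$,*
$$\|\mathbb E'\dot\Phi\dot\Phi^\top\|,\ \|\mathbb E'\dot\Phi^\top\dot\Phi\|\ \le\ \sigma^2:=C\gamma/\log n.$$

*Proof.* It suffices to treat each block separately.

*Step 1: the blocks other than $\Omega$.* Since $t^2\|Z_k\|^2/n_k\le2$, we have $\|t\dot H_k\|_F\le3\|Z'_k\|_F/\sqrt{n_k}$. So $\mathbb E'\|t\dot H_ky\|^2\le9d/n_k$ for unit $y$, and
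$$\|\dot M\|_\pi\le C\|Z'\|_F/\sqrt n.\tag{14}$$

Call a linear function $\zeta$ of $Z'$ *tame* if its Euclidean norm is at most $C\|Z'\|_F/\sqrt n$. For every linear map $\mathcal L$, a tame $\zeta$ satisfies
$$\mathbb E'\|\mathcal L\zeta\|^2\le C\|\mathcal L\|_F^2/n.\tag{15}$$
By Lemma 1, the arrays $Y$, $(r_{ab}\Xi_{ab})_{a,b}$, $\dot g$, $\dot\theta$ and
$$N'=N+GX+X^\top G+WY+YW$$
are tame. So is each single $\dot w_{ab}$ and each single $r_{ab}\dot V_{ab}$. This bounds the second, third and sixth types in (9) by $CK\mathcal E/n$.

For unit $y$, (15) gives $\mathbb E'\|Yy\|^2\le Cd/n$ and $\mathbb E'\|\Xi y\|^2\le C\mathcal E/n$. Hence $\dot Vy$ and $\dot V^\top y$ have second moments at most $C\mathcal E/n$. Taking $y=e_a$ bounds the diagonal of $\dot V$, and the bound for $\operatorname{off}\dot V$ follows.

*Step 2: three parts of $\dot\Omega$.* Fix a unit vector $y\in(\mathbb R^K)^d$. Put $s_a=\sum_b|\iota_{ab}|^2|y_b|^2$, so that $\sum_as_a\le C\mathcal E$. By (11),
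$$(\dot\Omega y)_a=\sum_b(\iota_{ab}\wedge N'_{ab})y_b+\sum_b(\dot\iota_{ab}\wedge w_{ab})y_b+\sum_{b,i}\Xi_{ib}(\iota_{ab}\wedge w_{ai})y_b-\sum_{i\ne a}\Xi_{ai}z_{ai},$$
where $z_{ai}=\sum_b(\iota_{ab}\wedge w_{ib})y_b$.

By (15), the first term has second moment at most $CKs_a/n$.

For the second term, $|\dot\iota_{ab}|=|\iota_{ab}|^2|\dot\theta_a-\dot\theta_b|$. Minkowski's inequality bounds its second moment by
$$\frac{CK}n\Big(\sum_b|\iota_{ab}|^2|w_{ab}||y_b|\Big)^2\le\frac{CKs_a}n\sum_b|\iota_{ab}|^2|w_{ab}|^2\le\frac{CKs_a}n.$$

For the third term, (15) gives
$$\frac Cn\sum_b\sum_{i\ne b}\frac{|\iota_{ab}|^2|w_{ai}|^2|y_b|^2}{r_{ib}^2}\le\frac{Cs_a}n.$$

*Step 3: the last part.* By (15), it remains to prove
$$\sum_a\sum_{i\ne a}|z_{ai}|^2/r_{ai}^2\le CK\mathcal E.\tag{16}$$
We express $z_{ai}$ through $\Omega$ itself. Write $x^\circ=x/|x|^2$. For nonzero $x,z$ and $w\perp z$, put $h=z-x$ and $T=z^\circ\wedge w$. Then
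$$x^\circ\wedge w=T+\langle h,x^\circ\rangle T+[T,h\wedge x^\circ].\tag{17}$$
To check this, expand $[T,h\wedge x^\circ]=(Th)\wedge x^\circ+h\wedge(Tx^\circ)$. The two multiples of $z\wedge x$ cancel because $\langle w,h\rangle=-\langle w,x\rangle$. What remains is $(\langle z^\circ,h\rangle x^\circ-\langle z^\circ,x^\circ\rangle h)\wedge w$. Identity (17) then follows from
$$\langle h,x^\circ\rangle z^\circ+\langle z^\circ,h\rangle x^\circ-\langle z^\circ,x^\circ\rangle h=x^\circ-z^\circ.$$

For $b\notin\{a,i\}$, apply (17) with $x=\theta_a-\theta_b$, $z=\theta_i-\theta_b$ and $w=w_{ib}$. Then $T=\Omega_{ib}$, and $h=\theta_i-\theta_a$ does not depend on $b$. Take an orthonormal basis $(\phi_l)$ of $\mathbb R^K$, and put
$$\tilde y^{a,l}_b=\langle\phi_l,\iota_{ab}\rangle y_b,\qquad y^{a,l}_b=\tilde y_b^{a,l}+(\phi_l\wedge\iota_{ab})y_b.$$
Summing over $b$ gives
$$z_{ai}=(\Omega y)_i-\Omega_{ia}y_a+\sum_l\langle h,\phi_l\rangle(\Omega y^{a,l})_i-\sum_l(h\wedge\phi_l)(\Omega\tilde y^{a,l})_i.$$
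The first two terms each contribute at most $\mathcal E\|\Omega\|^2$ to (16).

In the other two terms, $|h|\le Cr_{ai}$ cancels the denominator. We have $\sum_l\|y^{a,l}\|^2\le4Ks_a$ and $\sum_l\|\tilde y^{a,l}\|^2=s_a$. Cauchy–Schwarz in $l$, followed by summation over $i$, bounds their contribution by $CK\|\Omega\|^2\sum_as_a$. This proves (16).

Thus $\mathbb E'\|\dot\Omega y\|^2\le CK\mathcal E/n$. Since $\dot\Omega$ is self-adjoint, the lemma follows. ∎

The last lemma shows that $D_{ab}$ is nearly a derivative along a rotation of $Z$.

**Lemma 3 (Drift).** *Fix $a\ne b$. Let $J=e_ae_b^\top-e_be_a^\top$, $\Pi z=z-\langle\mathbf 1,z\rangle p_b$, and*
$$F=r_{ab}^{-1}\,\Pi\big(w_{ab}-(g_a-g_b)V_{ab}\big).$$
*At a good solution $|F|\le C$, and the derivative in the direction $Z'=(JZ_k)_k$ satisfies $|\dot F+D_{ab}|\le C\varepsilon$.*

*Proof.* The first claim follows from $|w_{ab}|\le\varepsilon r_{ab}$ and (10).

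With $J_k=\Lambda_k^{1/2}J\Lambda_k^{-1/2}$, we have
$$\dot M_k=J_k(M_k-\Lambda_k)+(M_k-\Lambda_k)J_k^\top.$$
Here $\|J_k-J\|_F\le C|p_a(k)-p_b(k)|$ and $\|M_k-\Lambda_k\|\le B\varepsilon$. Hence $\dot M=[J,M]+M'$, where
$$\big\|M'-(p_a-p_b)(e_ae_b^\top+e_be_a^\top)\big\|_\pi\le C\varepsilon r_{ab}.$$

The response to $[J,M]$ is exactly $\dot V=JV$, with $G$ and $W$ unchanged. It contributes $-(g_a-g_b)V_{bb}$ to the derivative of $w_{ab}-(g_a-g_b)V_{ab}$.

For the response to $M'$, apply Lemma 1(i)–(iii) with $\|M'\|_\pi\le Cr_{ab}$. Its contribution is
$$p_a-p_b+g_aX_{ab}+g_bX_{ba}-(g_a-g_b)X_{ab}+O(\varepsilon r_{ab})=p_a-p_b+2p_bY_{ab}+O(\varepsilon r_{ab}).$$
The two contributions sum to $-r_{ab}D_{ab}+2p_bY_{ab}+O(\varepsilon r_{ab})$. Finally, $\Pi p_b=0$ and $\Pi D_{ab}=D_{ab}$. ∎

## C Proof of Theorem 2

**Step 1: a Lipschitz function.** Let $\mathcal D$ be the set of $(t,Z)$ that admit a continuous path $(V_u)_{u\in[0,2]}$ of good solutions.

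Such a path is unique. Theorem 1(a) determines $V_0$ up to a signed permutation, which (10) fixes. The invertible Jacobian then determines the rest of the path.

The implicit function theorem shows that $\mathcal D$ is relatively open and that each $\Phi_u$ is continuously differentiable in $Z$ on $\mathcal D$. It also makes $V_u$ and $\Phi_u$ Lipschitz in $u$ with constant $n^{m_0}$, for an absolute constant $m_0$. Indeed, the inverse Jacobian, the dimensions and the reciprocals of all denominators are at most $n^{O(1)}$.

Put $\Psi=\max_u\|\Phi_u\|$ on $\mathcal D$, and $\Psi=\varepsilon_0$ elsewhere. Suppose $\Psi\le\varepsilon_1<\varepsilon_0$ along a convergent sequence of points $(t,Z)$. By Arzelà–Ascoli a subsequence of the paths converges to a path of good solutions, so the limit point lies in $\mathcal D$. Hence $\Psi$ is continuous everywhere.

By Lemma 2, for unit vectors $x,y$ the linear form $Z'\mapsto x^\top\dot\Phi_uy$ has variance at most $\sigma^2$. So $\|\dot\Phi_u\|\le\sigma\|Z'\|_F$, and $\Psi$ is $\sigma$-Lipschitz in $Z$.

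Define the cutoff $\chi=\min\{1,(3-4\Psi/\varepsilon_0)_+\}$. It equals $1$ when $\Psi\le\varepsilon_0/2$ and vanishes when $\Psi\ge3\varepsilon_0/4$. The function $\chi\Phi_u$, extended by zero, is Lipschitz in $Z$.

Let $\mu(t)=\mathbb E\Psi(t,Z)$. In Steps 2–4, fix $t$ with $\mu(t)\le\varepsilon_0/4$. For small $c$, Gaussian concentration gives
$$\mathbb P(\Psi\ge\varepsilon_0/2)\le e^{-\varepsilon_0^2/(32\sigma^2)}\le n^{-20}.\tag{18}$$

**Step 2: fluctuations.** Fix $u$. The derivative of $\chi\Phi_u$ is $\chi\dot\Phi_u+\dot\chi\Phi_u$. Given $Z$, the first term is a Gaussian matrix of size at most $n^3$, to which Lemma 2 and (T) apply. In the second term, $\dot\chi$ is a scalar Gaussian with variance at most $C\sigma^2$. So (P) gives
$$\big(\mathbb E\|\chi\Phi_u-\mathbb E\chi\Phi_u\|^m\big)^{1/m}\le C\sigma\sqrt m\qquad(m\ge\log n).$$
Take $m=(m_0+20)\log n$. Then
$$\|\chi\Phi_u-\mathbb E\chi\Phi_u\|\le C\sqrt\gamma\tag{19}$$
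holds in mean, and by Markov's inequality it holds with probability at least $1-n^{-m_0-20}$.

**Step 3: means.** Let $\Delta$ be a diagonal sign matrix. The map $Z_k\mapsto\Delta Z_k$ preserves the law of $Z$ and the value of $\Psi$. It sends $V_u$ to $\Delta V_u\Delta$, and multiplies $\Omega_{ab}$, $w_{ab}$ and $V_{ab}$ by $\Delta_{aa}\Delta_{bb}$. Hence the first four block types of $\chi\Phi_u$ have mean zero.

For the fifth type, the standard Wishart bound gives $\mathbb E\|H_k\|\le C\sqrt{d/n_k}\le C\sqrt\gamma$. With (19), we obtain $\mathbb E[\chi\varepsilon]\le C\sqrt\gamma$.

For the sixth type, take $F$ and $J$ from Lemma 3. The function $\chi F$ is Lipschitz, and $Z\mapsto e^{sJ}Z$ preserves the Gaussian law. Differentiating $\mathbb E[(\chi F)(e^{sJ}Z)]$ at $s=0$ gives
$$\mathbb E[\chi\dot F]=-\mathbb E[\dot\chi F].$$
Here $|\dot\chi|\le C\sigma\|JZ\|_F\,\mathbf 1\{\Psi\ge\varepsilon_0/2\}$ and $\mathbb E\|JZ\|_F^2=2n$. By Lemma 3, (18) and Cauchy–Schwarz,
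$$|\mathbb E\chi D_{ab}|\le C\,\mathbb E[\chi\varepsilon]+C\sigma n^{-9}\le C\sqrt\gamma.$$
Altogether $\|\mathbb E\chi\Phi_u\|\le C\sqrt\gamma$.

**Step 4: improvement.** Apply (19) on a grid of values of $u$ with mesh $n^{-m_0-1}$. Combine it with (18), Step 3 and the Lipschitz bound in $u$. Since $\gamma\ge1/n$,
$$\mathbb P(\Psi\le C\sqrt\gamma)\ge1-n^{-10}.\tag{20}$$
In particular $\mu(t)\le C\sqrt\gamma\le\varepsilon_0/8$ for small $c$.

**Step 5: continuity.** The function $\mu$ is continuous by bounded convergence. At $t=0$ the path is $V_u=I$, so $\mu(0)=0$. Steps 2–4 show that $\mu$ takes no value in $(\varepsilon_0/8,\varepsilon_0/4]$. Therefore $\mu(1)\le\varepsilon_0/8$, and (18) and (20) hold at $t=1$.

Let $\mathcal G$ be the event in (20) at $t=1$. On $\mathcal G$, Theorem 1 and (10) identify $V_0$ with the LS estimator and $V_2$ with the ML estimator. Parts (a) and (b) follow from (9) and (10).

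**Step 6: computation.** Add the inactive constraint $\operatorname{tr}\mathcal X\le n^2$ to (SDP). The point $\mathcal X=I$ is strictly feasible, so the ellipsoid method reaches accuracy $\eta$ in $\mathrm{poly}(n,\log(1/\eta))$ operations. By Theorem 1(a), the blocks $\mathcal X_{0k}$ then approximate the commuting tuple $(P_k)$ within $C\sqrt\eta$.

The $g_a$ are at least $1/n$ apart. For a standard Gaussian vector $\alpha$ in $(\mathbb R^K,\langle\cdot,\cdot\rangle)$, the numbers $\langle\alpha,g_a\rangle$ are therefore $n^{-10}$ apart, except with probability $n^{-5}$. The eigenvectors of $\sum_k\pi_k\alpha_k\mathcal X_{0k}$ then give $\hat C^{1/2}V_0$ within $n^{O(1)}\sqrt\eta$.

For ML, follow the solution of (8) from $u=0$ to $u=2$ in whitened coordinates. These differ from source coordinates by a matrix with singular values $1+O(\sqrt\gamma)$. The inverse Jacobian is at most $n^{O(1)}$ along the path. In a neighbourhood of constant radius, the derivatives of (8), of order up to two in $V$ and order one in $u$, are also at most $n^{O(1)}$.

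Newton's method therefore converges quadratically from within distance $n^{-O(1)}$ of each $V_u$. Steps of size $n^{-O(1)}$ in $u$, each followed by a Newton correction, stay in this region and reach $V_2$. Further Newton steps give any prescribed accuracy. ∎

## D Proof of Theorem 3

Take $t=1$ and $u\in\{0,2\}$. The population version of (13) gives $|\lambda_{ij}|\le C/r_{ij}$. The identity $\langle\lambda_{ij},p_i-p_j\rangle=-1$ gives $|\lambda_{ij}|\ge1/r_{ij}$. Hence $v_{ij}\asymp r_{ij}^{-2}\asymp S_{ij}^{-1}$.

**The remainder.** Put $Q=\chi\,r_{ij}(V_{ij}-L_{ij})$. Sign symmetry gives $\mathbb EQ=0$. On $\mathcal D$ the factor $r_{ij}(V_{ij}-L_{ij})$ is bounded by $C$. Lemma 1(iii)–(iv) and (14) give
$$\|\nabla Q\|\le C\Psi/\sqrt n+C\sigma\,\mathbf 1\{\Psi\ge\varepsilon_0/2\}.$$
The Gaussian Poincaré inequality, (18) and (20) now yield $\mathbb EQ^2\le C\gamma/n$. On $\mathcal G$ we have $\chi=1$ and $\hat\Gamma=V$, which proves the first bound.

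**The risk.** On $\mathcal G$, (10) gives $\rho_j=(1+O(\sqrt\gamma))\sum_{i\ne j}V_{ij}^2$. By Minkowski's inequality and the first bound, replacing each $V_{ij}$ by $L_{ij}$ changes $\mathbb E[\mathbf 1_{\mathcal G}\sum_{i\neq j}V_{ij}^2]$ by $O(\sqrt\gamma)\sum_{i\neq j}v_{ij}/n$.

The complement of $\mathcal G$ is negligible. It contributes at most $n^{-10}$ to $\mathbb E\rho_j$. Also, $L_{ij}$ is a sum of independent centred terms of kurtosis $9$, so $\mathbb EL_{ij}^4\le9(v_{ij}/n)^2$ and $\mathbb E[\mathbf 1_{\mathcal G^c}L_{ij}^2]\le3n^{-5}v_{ij}/n$. The risk formula follows.

**Normality.** Each summand of $L_{ij}$ carries at most a fraction $1/\min_kn_k\le\gamma$ of its variance. Lyapunov's theorem shows that $\sqrt{n/v_{ij}}\,L_{ij}$ converges in law to $N(0,1)$ as $\gamma\to0$. The remainder bound transfers this limit to $\hat\Gamma_{ij}$.

On $\mathcal G$, replacing $p$ by $g$ in (13) changes $r_{ij}\lambda_{ij}$ by $O(\sqrt\gamma)$, and this vector has norm at least one. The weights $p_ip_j$ change by a factor $1+O(\sqrt\gamma)$. Hence $\hat v_{ij}/v_{ij}=1+O(\sqrt\gamma)$, and Slutsky's lemma completes the proof. ∎
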